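# Measuring the Clustering Strength of a Network with Many Communities: Optimal Estimation and a Computational Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how precisely the in-out-ratio of a sparse degree corrected block model can be estimated when the number of communities $K$ grows with the number of nodes $N$. Let $d$ be the mean excess degree and $\lambda$ the limiting fraction of edges inside communities, and define $\kappa$ by $d\lambda^\kappa=1$. We work below the Kesten–Stigum threshold, so $\kappa<2$.

From normalized cycle counts we build a polynomial-time estimator. If $\max(K,K^\kappa)\le N^{1-\varepsilon}$, it is asymptotically normal with an explicit variance $1/I$. For $\kappa<1$, we have $I\asymp K$, and no estimator does better, even in the constant. For $\kappa>1$, we have $I\asymp K^\kappa\log K$, and no polynomial of degree at most $N^{\varepsilon/20}$ does better, again even in the constant. Yet for $\kappa>1$ an exhaustive search has error of order $N^{-1/2}$. The gap closes when $K^\kappa$ reaches $N$. The main tool is a Cramér–Rao inequality for polynomials in latent variable network models.

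## 1 Introduction

One often wants to know how strong the communities of a network are without having to find them. For this purpose Li, Yu and Jing [1] introduced the normalized clustering coefficient
$$\hat\rho=\hat T\hat E^3/\hat V^3,$$
where $\hat E$, $\hat V$ and $\hat T$ are the densities of edges, two-edge paths and triangles. Under the degree corrected block model (DCBM) [2], with fixed $K$ and growing degrees, they used it to infer the in-out-ratio without community detection.

Many real networks have small degrees and many communities. The collaboration network in [1] has average degree about 8 and $\hat\rho>100$. For such networks it is natural to ask how much precision is lost by counting triangles, and how much must be lost by any fast method.

Our answer involves the exponent $\kappa=\log d/\log(1/\lambda)$. The table gives the order of the estimation error for $K=N^\chi$, $0<\chi<1$, and $\kappa<2$.

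| | Triangles | Cycles, and the limit for low-degree polynomials | Best estimator |
|---|---|---|---|
| $\kappa<1$ | $K^{-1/2}$ | $K^{-1/2}$ | $K^{-1/2}$ |
| $1<\kappa<1/\chi$ | $K^{-1/2}$ | $(K^\kappa\log K)^{-1/2}$ | $N^{-1/2}$ |
| $\kappa\ge1/\chi$ | $K^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |

For example, take $d=8$, $\lambda=1/4$ and $K=\sqrt N$. The three errors are $N^{-1/4}$, $N^{-3/8+o(1)}$ and $N^{-1/2}$.

In earlier work, ratios of small subgraph counts were used in [3, 4] to test for communities. For two communities, Mossel, Neeman and Sly [5] showed that cycle counts estimate the parameters consistently when $d\lambda^2>1$, and that nothing does when $d\lambda^2<1$. With more communities, exhaustive search detects them below this threshold [6, 7]. Recovery of a growing number of communities was studied by Chin, Mossel, Sohn and Wein [8] and by Carpentier, Giraud and Verzelen [9]. For $K>\sqrt N$, their work places the computational threshold at $d\lambda^{1/\chi}=1$, up to logarithmic factors. These results concern detection and recovery. The middle row of the table gives rates of estimation in a region where efficient recovery is believed impossible.

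Low-degree polynomials are a standard model of efficient computation for such problems [10, 11]. Lower bounds for distinguishing two structured models appear in [13, 14]. Like Sohn and Wein [12], we bound the second moment of a polynomial from below by an orthogonal expansion that involves the latent variables. The new step is a closed formula for the resulting bound, precise enough to give the constant in the variance.

Our contributions are the following.

- We give an asymptotically normal, polynomial-time estimator that needs no knowledge of the density or the degree heterogeneity (Theorem 1).
- We prove a general Cramér–Rao inequality for polynomials, and show that the estimator attains it (Proposition 1 and Theorem 2).
- We show that the estimator is efficient among all estimators when $d\lambda<1$, and that the minimax rate jumps to $N^{-1/2}$ when $d\lambda>1$ (Theorem 3).

Section 2 states the results. Section 3 applies them to comparing and sampling networks, and Section 4 concludes. All proofs are in Appendix A.

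## 2 The normalized cycle coefficients

Let $A$ be the adjacency matrix of a simple graph on $N$ nodes. Let $\hat E$ be the number of edges divided by $\binom N2$, and $\hat V$ the number of two-edge paths divided by $3\binom N3$. For $k\ge3$, let $T_k$ be the number of $k$-cycles. With $(N)_k=N(N-1)\cdots(N-k+1)$, the *normalized cycle coefficients* are
$$\hat\rho_k=\frac{2kT_k}{(N)_k}\Big(\frac{\hat E}{\hat V}\Big)^k .$$
Thus $\hat\rho_3$ is the coefficient of [1].

### 2.1 Under the DCBM

The labels $z_i$ are independent and uniform on $\{1,\dots,K\}$. The degree parameters $\theta_i$ are i.i.d. and independent of the labels. They lie in an interval $[\theta_-,\theta_+]\subset(0,\infty)$ and satisfy $\mathbb E\theta^2=1$. Given $(z,\theta)$, the edges are independent, with probabilities
$$p_{ij}=\theta_i\theta_j\,\frac dN\,(1+\lambda X_{ij}),\qquad X_{ij}=K\,\mathbf 1\{z_i=z_j\}-1 .$$
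This is the balanced model of [1], with in-out-ratio $r=1+K\lambda/(1-\lambda)$. The absolute error in $\lambda$ has the same order as the relative error in $r$, so we state everything for $\lambda$.

Throughout, $d>1$, $\varepsilon>0$ and the law of $\theta$ are fixed. The parameter $\lambda$ lies in a fixed compact interval $\Lambda\subset(0,1)$ of positive length, and
$$K\to\infty,\qquad K\le N^{1-\varepsilon}.$$
Several results also assume
$$d\lambda^2<1\quad\text{and}\quad K^\kappa\le N^{1-\varepsilon}.\tag{1}$$
Condition (1) is automatic when $d\lambda\le1$.

The coefficient $\hat\rho_k$ estimates $\rho_k=1+(K-1)\lambda^k$. Writing $\dot\rho_k=\partial_\lambda\rho_k$, define
$$I_k=\frac{d^k}{2k}\,\frac{\dot\rho_k^2}{\rho_k},\qquad I=I(\lambda)=\sum_{k\ge3}I_k .$$
This is the Fisher information of independent Poisson variables with means $d^k\rho_k/(2k)$.

Let $k_*=\log K/\log(1/\lambda)$, so that $d^{k_*}=K^\kappa$. At this length, accidental cycles become as numerous as cycles inside communities. We have
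$$I_k\asymp kK(d\lambda)^k\quad(k\le k_*),\qquad I_k\asymp kK^2(d\lambda^2)^k\quad(k\ge k_*).\tag{2}$$
Consequently $I\asymp K^\kappa\log K$ for $1<\kappa<2$, and $I\asymp K\log^2K$ for $\kappa=1$. For $\kappa<1$, dominated convergence gives
$$I=(1+o(1))\,\frac K{2\lambda^2}\sum_{k\ge3}k(d\lambda)^k .\tag{3}$$

Each cycle length gives an estimator
$$\tilde\lambda_k=\Big(\frac{\hat\rho_k-1}{K-1}\Big)^{1/k}.$$
Put $\hat d=N\hat V/\hat E$, $\hat k=\log K/\log(1/\tilde\lambda_3)$ and $L=\lceil\hat k+\sqrt{\log K}\,\rceil$. Let $\hat I_k$ be $I_k$ evaluated at $(\hat d,\tilde\lambda_3)$. Our estimator is
$$\hat\lambda=\frac1{\hat I}\sum_{k=3}^L\hat I_k\tilde\lambda_k,\qquad \hat I=\sum_{k=3}^L\hat I_k .$$
Any estimator is set to $1/2$ when its formula is undefined.

The cycles can be counted by listing all paths with at most $L$ edges. The expected number of $k$-edge paths is at most $Nd^k$. So with probability tending to one the running time is at most $NK^{\kappa+o(1)}$, which is subquadratic under (1).

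**Theorem 1.**

*(a) $\sqrt{I_3}\,(\tilde\lambda_3-\lambda)\rightsquigarrow\mathcal N(0,1)$, and $I_3\asymp K$.*

*(b) Under (1), $\sqrt I\,(\hat\lambda-\lambda)\rightsquigarrow\mathcal N(0,1)$, and $\hat I/I\to1$ in probability.*

*(c) If $d\lambda>1$, then $\tilde\lambda_{\lfloor\hat k\rfloor}-\lambda=O_P\big((K^\kappa\log K)^{-1/2}+N^{-1/2}\big)$.*

Knowing $K$ is not essential. One can estimate $k_*$ from the pilot values $\hat\rho_4/\hat\rho_3$ for $\lambda$ and $\hat\rho_3^4/\hat\rho_4^3$ for $K$, and then use $(\hat\rho_{k+1}-1)/(\hat\rho_k-1)$. The proof of (c) shows that this loses at most a factor $\log K$ in that bound.

### 2.2 Optimality among polynomials

The classical Cramér–Rao inequality says that $(\partial_\lambda\mathbb Ef)^2$ is at most $\operatorname{Var}f$ times the Fisher information. The following version for polynomials uses only subgraph probabilities. We identify a graph $\alpha$ with its edge set, write $|\alpha|$ for its number of edges, and put
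$$M(\alpha)=\mathbb E\prod_{e\in\alpha}A_e .$$

**Proposition 1.** *Consider any model in which, given some latent variables, the edges are independent with probabilities at most $\bar p<1$. Suppose each $M(\alpha)$ is positive and differentiable in a parameter $\lambda$. Put*
$$s(\alpha)=\sum_{\beta\subseteq\alpha}(-1)^{|\alpha\setminus\beta|}\,\partial_\lambda\log M(\beta).$$
*Then every polynomial $f$ of degree at most $D$ in the entries of $A$ satisfies*
$$(\partial_\lambda\mathbb Ef)^2\le(1-\bar p)^{-D}\,\operatorname{Var}f\sum_{1\le|\alpha|\le D}M(\alpha)s(\alpha)^2 .$$

Under the DCBM, $s(\alpha)$ vanishes unless $\alpha$ is 2-connected. Cycles contribute at most $I$ to the sum, and we show that all other graphs together contribute $o(I)$.

**Theorem 2.** *Suppose (1) holds throughout $\Lambda$. Uniformly over $\lambda\in\Lambda$ and polynomials $f$ of degree at most $N^{\varepsilon/20}$,*
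$$|\partial_\lambda\mathbb Ef|\le(1+o(1))\sqrt{I\operatorname{Var}f}.\tag{4}$$
*For each $\lambda$, a nonconstant polynomial of degree $O(\log K)$ attains (4) asymptotically.*

*Moreover, let $\Lambda_N\subseteq\Lambda$ be intervals whose lengths satisfy $|\Lambda_N|\min_{\Lambda_N}\sqrt I\to\infty$. Then every polynomial of degree at most $N^{\varepsilon/20}$ satisfies*
$$\sup_{\lambda\in\Lambda_N}I(\lambda)\,\mathbb E_\lambda(f-\lambda)^2\ge1-o(1).\tag{5}$$

The coefficients of $f$ may depend on $N$, $K$, $d$ and the law of $\theta$.

### 2.3 Optimality among all estimators

The communities acquire giant components at $d\lambda=1$. This is the point at which unlimited computation starts to help.

**Theorem 3.**

*(a) If $\Lambda\subset(0,1/d)$, then (5) holds for every estimator $f$.*

*(b) If $\Lambda\subset(1/d,1)$, there is an estimator with error $O_P(N^{-1/2})$. If also $K\ge\log N$, the minimax mean squared error over $\Lambda$ is of order $1/N$.*

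For $d\lambda<1$, the coefficient of [1] therefore has the optimal rate. By (3), its asymptotic efficiency is
$$\lim\frac{I_3}I=\frac{3(1-d\lambda)^2}{3-2d\lambda}.$$
For $d\lambda>1$, it loses a power of $K$.

## 3 Applications

### 3.1 Networks clustering

Suppose two independent networks satisfy (1), and we wish to test $\lambda^{(1)}=\lambda^{(2)}$. Their sizes, densities, degree distributions and numbers of communities may all differ. When the numbers of communities agree, this is the hypothesis of equal in-out-ratios considered in [1].

Put $\hat\sigma^2=1/\hat I^{(1)}+1/\hat I^{(2)}$. By Theorem 1(b), the statistic $(\hat\lambda^{(1)}-\hat\lambda^{(2)})/\hat\sigma$ is asymptotically standard normal under the null hypothesis. This gives a test of asymptotically exact level.

### 3.2 Network sampling

Random node sampling with a fixed fraction $\varphi$ produces a DCBM with $(N,d)$ replaced by $(\varphi N,\varphi d)$. Suppose that (1) holds and $\varphi d\lambda>1$.

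By Theorem 3(b), the best possible error remains of order $N^{-1/2}$. By Theorems 1 and 2, the error of $\hat\lambda$ and the limit for low-degree polynomials both grow by a factor of order
$$K^{\log(1/\varphi)/(2\log(1/\lambda))}.$$
For these methods, discarding a fixed fraction of the nodes changes the rate of convergence.

## 4 Conclusion

Normalized cycle counts measure the clustering strength as precisely as any estimator when $d\lambda<1$. When $d\lambda>1$ and (1) holds, they are as precise as any low-degree polynomial, but polynomially less precise than exhaustive search.

Theorem 2 is unconditional for polynomials. For general polynomial-time algorithms it is evidence of hardness, not a proof. We have not determined the minimax rate at $d\lambda=1$, or the best polynomial-time rate when $d\lambda^2\ge1$ and $K^\kappa<N$.

## References

[1] T. Li, X. Yu, B.-Y. Jing. Measuring the clustering strength of a network via the normalized clustering coefficient. arXiv:1908.00523.

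[2] B. Karrer, M. Newman. Stochastic blockmodels and community structure in networks. *Phys. Rev. E*, 2011.

[3] C. Gao, J. Lafferty. Testing for global network structure using small subgraph statistics. arXiv:1710.00862.

[4] J. Jin, Z. T. Ke, S. Luo. Network global testing by counting graphlets. *ICML*, 2018.

[5] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.

[6] J. Banks, C. Moore, J. Neeman, P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.

[7] E. Abbe, C. Sandon. Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.*, 2018.

[8] B. Chin, E. Mossel, Y. Sohn, A. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. *COLT*, 2025.

[9] A. Carpentier, C. Giraud, N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. Preprint, 2025.

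[10] S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.

[11] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[12] Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.

[13] C. Rush, F. Skerman, A. Wein, D. Yang. Is it easier to count communities than find them? *ITCS*, 2023.

[14] A. Skeja, D. Gutiérrez Espinoza, F. Skerman, A. Wein. Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.

[15] S. Janson, T. Łuczak, A. Ruciński. *Random Graphs*. Wiley, 2000.

[16] J. Hodges, E. Lehmann. Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp.*, 1951.

[17] N. Privault. Stochastic analysis of Bernoulli processes. *Probab. Surveys*, 2008.

[18] B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures Algorithms*, 2007.

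## Appendix A

Constants $c,C>0$ may depend on $d$, $\Lambda$, $\varepsilon$ and the law of $\theta$. We write $n=N/K$, $\bar\kappa=\max(\kappa,1)$ and $\nu_\ell=d^\ell\rho_\ell$, where $\rho_\ell=1+(K-1)\lambda^\ell$ for all $\ell\ge1$. The set of nodes with label $k$ is $V_k$.

### Subgraph probabilities

Let $\operatorname{cy}(\omega)$ be the number of edges of $\omega$, minus its number of nodes, plus its number of components. This is the nullity of the graphic matroid, so it is increasing and supermodular. It is unchanged by deleting an edge that lies on no cycle.

Expanding $1+\lambda X_{ij}=(1-\lambda)+\lambda K\mathbf 1\{z_i=z_j\}$ gives the Fortuin–Kasteleyn formula
$$M(\alpha)=\Big(\frac dN\Big)^{|\alpha|}Z(\alpha)\prod_v\mathbb E\theta^{\deg_\alpha(v)},\qquad Z(\alpha)=\sum_{\omega\subseteq\alpha}\lambda^{|\omega|}(1-\lambda)^{|\alpha\setminus\omega|}K^{\operatorname{cy}(\omega)}.\tag{6}$$
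Thus $Z=1$ for a forest and $Z=\rho_k$ for a $k$-cycle. In particular,
$$\mu_k:=\mathbb ET_k=\frac{(N)_k}{N^k}\,\frac{\nu_k}{2k}.$$
We record three further consequences.

**(i)** We have $M(\alpha)M(\beta)\le M(\alpha)M(\beta\setminus\alpha)\le M(\alpha\cup\beta)$. Indeed, $\operatorname{cy}$ is superadditive on disjoint edge sets, and $\mathbb E\theta^i\,\mathbb E\theta^j\le\mathbb E\theta^{i+j}$.

**(ii)** An *ear* of $\alpha$ is a path of new edges whose interior nodes are new and whose ends, possibly equal, lie in $\alpha$. Adding an ear of length $\ell$ raises $\operatorname{cy}(\omega)$ by at most one, and only if the whole ear is in $\omega$. So it multiplies $Z$ by at most $\rho_\ell$. Summed over all ears of length $\ell$ with given ends, $M$ is multiplied by at most $\theta_+^2\nu_\ell/N$.

**(iii)** A fixed connected graph has $O(N(K/N)^{\operatorname{cy}})=O(N)$ copies in expectation, and node-disjoint subgraphs appear independently. Hence $N\hat E$ and $N^2\hat V$ have variances $O(1/N)$. Their means are $d(\mathbb E\theta)^2$ and $d^2(\mathbb E\theta)^2$, so $\hat d=d+O_P(N^{-1/2})$.

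### Proof of Theorem 1

We use the method of cumulants, as in [15, Chapter 6].

**Lemma 1.** *Let $L=O(\log N)$ be deterministic, and put $\bar\nu=\sum_{\ell\le L}\nu_\ell$.*

*(a) Suppose $\bar\nu\le N^{1-\varepsilon/2}$. For fixed $j\ge2$, uniformly in $k_1,\dots,k_j\le L$,*
$$\operatorname{cum}(T_{k_1},\dots,T_{k_j})=\mu_{k_1}\big(\mathbf 1\{k_1=\dots=k_j\}+O(N^{-\varepsilon/3})\big).$$

*(b) If $d\lambda>1$, then $\operatorname{Var}T_k\le\mu_k+Ck^2\mu_k^2/N$ for $k\le L$.*

*Proof.* (a) Expand the cumulant over tuples of cycles $(\gamma_1,\dots,\gamma_j)$. A tuple with disconnected union contributes zero. By (i), any other tuple contributes $O(M(\bigcup_i\gamma_i))$. Tuples of identical cycles exist only when all $k_i$ are equal, and then they contribute $\mu_{k_1}(1+O(1/N))$.

Every other connected union is built from $\gamma_1$ by successively adding $t\ge1$ ears of length at most $L$. It has at most $jL$ nodes. It contains at most $2^{t+1}$ cycles, so it arises from at most $2^{j(t+1)}$ tuples. By (ii), these tuples contribute at most a constant times
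$$\mu_{k_1}\sum_{t\ge1}2^{j(t+1)}\big(\theta_+^2(jL)^2\bar\nu/N\big)^t=O(\mu_{k_1}N^{-\varepsilon/3}).$$

(b) The variance is at most $\mu_k$ plus the sum of $M(\gamma\cup\gamma')$ over distinct $k$-cycles with a common node. The cycle $\gamma'$ adds $t\ge1$ ears to $\gamma$, of total length at most $k$. We use
$$\nu_{\ell+1}\ge d\lambda\,\nu_\ell,\qquad \nu_\ell\nu_{\ell'}\le K\nu_{\ell+\ell'}.$$
The second inequality reduces to $(1-\lambda^\ell)(1-\lambda^{\ell'})\ge0$.

If $t=1$, then $\gamma'$ consists of an ear of length $\ell$ and one of the $k$ arcs of $\gamma$ of length $k-\ell$. These pairs contribute at most $C\mu_kk\sum_{\ell\le k}\nu_\ell/N\le C\mu_kk\nu_k/N$. The pairs with $t\ge2$ contribute at most
$$\mu_k\,\frac{\nu_k}K\sum_{t\ge2}2^{t+1}\Big(\frac{Ck^3K}N\Big)^t=o\Big(\frac{\mu_k\nu_k}N\Big).$$
Since $\nu_k\asymp k\mu_k$, the claim follows. ∎

We have $\tilde\lambda_k=\lambda(1+\delta_k)^{1/k}$, where
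$$\delta_k=\frac{\hat\rho_k-\rho_k}{\rho_k-1}=\frac{\rho_k}{\rho_k-1}\Big(\frac{T_k}{\mu_k}\Big(\frac d{\hat d}\Big)^k-1\Big).\tag{7}$$
Put $R_k=(\rho_k/\dot\rho_k)(T_k/\mu_k-1)$.

Take either $L=3$ or, under (1), a deterministic $L=k_*+\sqrt{\log K}+O(1)$. Let $J=\sum_{k=3}^LI_k$. By (2), in both cases:

- $I_k\ge K^c$ and $\rho_k/(\rho_k-1)\le K^{o(1)}$ for $3\le k\le L$;
- $\bar\nu\le JK^{o(1)}\le N^{1-\varepsilon/2}$.

Lemma 1(a) gives $\mathbb ER_k^2=(1+o(1))/I_k$, so $\max_kk|R_k|\to0$ in probability. Taylor expansion in (7), together with (iii), gives uniformly in $k\le L$
$$\tilde\lambda_k-\lambda=R_k+O(kR_k^2)+O_P(K^{o(1)}N^{-1/2}).$$
Since $\sum_kkI_kR_k^2=O_P(L^2)$, it follows that
$$J^{-1/2}\sum_kI_k(\tilde\lambda_k-\lambda)=Y_L+o_P(1),\qquad Y_L=J^{-1/2}\sum_kI_kR_k .\tag{8}$$

The coefficient of $T_k$ in $I_kR_k$ is $(1+o(1))\dot\rho_k/\rho_k=O(L)$. By Lemma 1(a) and symmetry,
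$$\operatorname{Cov}(T_k,T_l)=\mu_k\mathbf 1\{k=l\}+O(N^{-\varepsilon/3}\sqrt{\mu_k\mu_l}).$$
Hence $\operatorname{Var}Y_L\to1$. For $j\ge3$, the $j$-th cumulant of $Y_L$ is $O(J^{-j/2}L^{2j}\bar\nu)=o(1)$. Therefore $Y_L\rightsquigarrow\mathcal N(0,1)$. The case $L=3$ proves (a).

For (b), part (a) gives $\hat k-k_*\to0$ in probability. So the random $L$ takes one of two consecutive deterministic values, with probability tending to one. For both values $J/I\to1$ by (2), and the two variables $Y_L$ differ by $o_P(1)$.

Next, $\hat I_k/I_k=1+O_P(LK^{-1/2})$ uniformly in $k\le L$. By Cauchy–Schwarz, $\sum_kI_k|\tilde\lambda_k-\lambda|=O_P(\sqrt{IL})$. So estimating the weights changes (8) by $o_P(1)$, which proves (b).

For (c), $\lfloor\hat k\rfloor$ likewise takes one of two values $k=k_*+O(1)$. For these, $\rho_k/(\rho_k-1)=O(1)$ and $\mu_k\asymp K^\kappa/k$. Lemma 1(b) and (7) give $\delta_k=O_P(\mu_k^{-1/2}+kN^{-1/2})$. The claim follows from $\tilde\lambda_k-\lambda=O_P(|\delta_k|/k)$. ∎

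### Proof of Proposition 1

Let $p_e$ be the conditional edge probabilities, and write $p^\alpha=\prod_{e\in\alpha}p_e$, so that $\mathbb Ep^\alpha=M(\alpha)$. We may take $f$ multilinear and expand it in two ways:
$$f=\sum_{|\beta|\le D}f_\beta\prod_{e\in\beta}A_e=\sum_{|\alpha|\le D}g_\alpha\prod_{e\in\alpha}(A_e-p_e),\qquad g_\alpha=\sum_{\beta\supseteq\alpha}f_\beta\,p^{\beta\setminus\alpha}.$$
The second expansion is orthogonal given the latent variables. The variance is at least the expected conditional variance, so
$$\operatorname{Var}f\ge(1-\bar p)^D\sum_{\alpha\ne\emptyset}\mathbb E[p^\alpha g_\alpha^2].$$

Möbius inversion gives $\partial_\lambda\log M(\beta)=\sum_{\alpha\subseteq\beta}s(\alpha)$, with $s(\emptyset)=0$. Hence
$$\partial_\lambda\mathbb Ef=\sum_\beta f_\beta M(\beta)\sum_{\alpha\subseteq\beta}s(\alpha)=\sum_{1\le|\alpha|\le D}s(\alpha)\,\mathbb E[p^\alpha g_\alpha].$$
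Finally, $(\mathbb E[p^\alpha g_\alpha])^2\le M(\alpha)\,\mathbb E[p^\alpha g_\alpha^2]$. Applying Cauchy–Schwarz to the sum completes the proof. ∎

### Proof of Theorem 2

By (6), $\partial_\lambda\log M=\partial_\lambda\log Z$. Suppose $\alpha$ splits into two nonempty parts that share at most one node. Then $\log Z$ is additive over the parts for every $\beta\subseteq\alpha$, so $s(\alpha)=0$. A single edge also has $s=0$. Thus only 2-connected graphs contribute.

A $k$-cycle has $s=\dot\rho_k/\rho_k$, because its proper subgraphs are forests. The cycles therefore contribute at most $I$ to the sum in Proposition 1.

Any other 2-connected graph $\alpha$ has excess $x=\operatorname{cy}(\alpha)-1\ge1$. Its nodes of degree at least three cut it into $j\le3x$ paths, which we call *threads*.

**Lemma 2.** *Let $\alpha$ be such a graph, with $|\alpha|\le D$. Put $w=K^{x+1}\lambda^{|\alpha|}$ and $D'=D/(\lambda(1-\lambda))$. Then*
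$$Z(\alpha)s(\alpha)^2\le8^j(8j)^{2j}D'^2\min(w,w^2).$$

*Proof.* For $S\subseteq[j]$, let $\alpha_S$ be the union of the threads in $S$. For $\beta\subseteq\alpha$, the edges of an incomplete thread lie on no cycle of $\beta$. So $Z(\beta)$ depends only on the set of complete threads. Summing the signs over the proper subsets of each remaining thread gives
$$s(\alpha)=\sum_{S\subseteq[j]}(-1)^{j-|S|}\,\partial_\lambda\log Z(\alpha_S).\tag{9}$$

The idea is to expand the logarithm around a dominant set of threads. Let $S_*$ maximize
$$\Phi(S)=(8j)^{|S|}K^{\operatorname{cy}(\alpha_S)}\lambda^{|\alpha_S|}.$$
Put $Q=[j]\setminus S_*$, and for $U\subseteq Q$ put $b(U)=\Phi(S_*\cup U)/\Phi(S_*)$. Maximality gives $b\le1$. Supermodularity then gives
$$b(U)b(U')\le b(U\cup U')\,b(U\cap U')\le b(U\cup U').\tag{10}$$

Fix $S_1\subseteq S_*$. In (6), a thread of length $\ell$ is complete with weight $\lambda^\ell$ and incomplete with weight $1-\lambda^\ell$. For $S_2\subseteq Q$, expanding these weights over the threads of $S_2$ gives $Z(\alpha_{S_1\cup S_2})=\sum_{U\subseteq S_2}y_U$, where
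$$y_U=\lambda^{|\alpha_U|}\sum_{\omega\subseteq\alpha_{S_1}}\lambda^{|\omega|}(1-\lambda)^{|\alpha_{S_1}\setminus\omega|}\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}K^{\operatorname{cy}(\omega\cup\alpha_{U'})}.$$
In particular $y_\emptyset=Z(\alpha_{S_1})$. By monotonicity and supermodularity,
$$\operatorname{cy}(\omega\cup\alpha_{U'})-\operatorname{cy}(\omega)\le\operatorname{cy}(\alpha_{S_*\cup U})-\operatorname{cy}(\alpha_{S_*}).$$
So the absolute values of the terms of $y_U$ sum to at most $(4j)^{-|U|}b(U)\,y_\emptyset$. Each term has logarithmic derivative at most $D'$ in absolute value. For $m_U=y_U/y_\emptyset$, we obtain
$$|m_U|\le(4j)^{-|U|}b(U),\qquad|\partial_\lambda m_U|\le2D'(4j)^{-|U|}b(U).$$
Here $S_*$ is held fixed when we differentiate.

Since $\sum_{U\neq\emptyset}(4j)^{-|U|}\le e^{1/4}-1<1/3$, the series
$$\log Z(\alpha_{S_1\cup S_2})=\log y_\emptyset+\sum_{t\ge1}\frac{(-1)^{t-1}}t\sum_{\emptyset\ne U_1,\dots,U_t\subseteq S_2}m_{U_1}\cdots m_{U_t}$$
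converges absolutely and may be differentiated term by term.

If $Q\ne\emptyset$, the alternating sum over $S_2\subseteq Q$ keeps only the tuples with $U_1\cup\dots\cup U_t=Q$. For these, (10) gives $\prod_ib(U_i)\le b(Q)$. So the derivative of the alternating sum has absolute value at most
$$2D'b(Q)\sum_{t\ge1}3^{-t}=D'b(Q).$$
If $Q=\emptyset$, the same bound holds because $|\partial_\lambda\log y_\emptyset|\le D'$. Summing over $S_1$ in (9),
$$|s(\alpha)|\le2^jD'\,\Phi([j])/\Phi(S_*).$$

To finish, note that
$$Z(\alpha)\le\sum_SK^{\operatorname{cy}(\alpha_S)}\lambda^{|\alpha_S|}\le2^j\Phi(S_*),$$
while $\Phi([j])=(8j)^jw$ and $\Phi(S_*)\ge\max(1,w)$. These bounds together give the lemma. ∎

Take $D=\lfloor N^{\varepsilon/20}\rfloor$. Since $1\le\bar\kappa\le2$ and $d\lambda^{\bar\kappa}\le1$,
$$d^{|\alpha|}\min(w,w^2)\le d^{|\alpha|}w^{\bar\kappa}\le K^{\bar\kappa(x+1)}.$$
The product of moments of $\theta$ in (6) is at most $\theta_+^{2j}$, because nodes of degree two contribute 1.

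An isomorphism type of excess $x$ is determined by the ends and lengths of its threads. So there are at most $(2D^3)^{3x}$ types with at most $D$ edges. Each has at most $N^{|\alpha|-x}$ copies. Using $j\le\min(3x,D)$, we get
$$\sum_{\substack{|\alpha|\le D\\ \alpha\text{ not a cycle}}}M(\alpha)s(\alpha)^2\le K^{\bar\kappa}\sum_{x\ge1}\Big(\frac{CD^{17}K^{\bar\kappa}}N\Big)^x=o(K^{\bar\kappa})=o(I).$$
Also $D\bar p=O(DK/N)\to0$. Proposition 1 now gives (4).

For attainment, take $f=\sum_{k=3}^L(\dot\rho_k/\rho_k)T_k$ with $L=\lceil k_*+\sqrt{\log K}\,\rceil$, freezing the coefficients at the given $\lambda$. By Lemma 1(a), both $\partial_\lambda\mathbb Ef$ and $\operatorname{Var}f$ equal $(1+o(1))I$.

For (5) we use the classical argument of [16]. Let $v$ be the left side of (5), and suppose $v\le1$. The bias of $f$ at each end of $\Lambda_N$ is then $o(|\Lambda_N|)$. By the mean value theorem, $\partial_\lambda\mathbb Ef\ge1-o(1)$ at some point of $\Lambda_N$. At that point $I\operatorname{Var}f\le v$, so (4) gives $v\ge1-o(1)$. ∎

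### Proof of Theorem 3(a)

We may assume $0\le f\le1$. By the preceding paragraph, it suffices to prove, uniformly in $f$ and $\lambda$, that
$$|\partial_\lambda\mathbb Ef|\le(1+o(1))\sqrt{I\operatorname{Var}f}+o(1).\tag{11}$$

**Step 1: removing the background edges.** For $e=uv$, put
$$1_e=\mathbf 1\{z_u=z_v\},\qquad q_e=\theta_u\theta_v\frac{d(1-\lambda)}N,\qquad h_e=\frac{\theta_u\theta_v\,d\lambda}{n(1-q_e)}.$$
The network has the law of $H\cup B$, where, given $(z,\theta)$, the graphs $H$ and $B$ are independent with edge probabilities $h_e1_e$ and $q_e$.

Let $F(H,\theta)$ be the average of $f(H\cup B)$ over $B$. Then $\operatorname{Var}F\le\operatorname{Var}f$. Write $\Delta_e$ for the value with $e$ present minus the value with $e$ absent. Differentiating the conditional edge probabilities gives
$$\partial_\lambda\mathbb Ef=\frac dN\sum_{e=uv}\mathbb E[\theta_u\theta_vX_e\Delta_ef].$$
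Since $\Delta_eF=(1-q_e)\,\mathbb E_B\Delta_ef$, this becomes
$$\lambda\,\partial_\lambda\mathbb Ef=\sum_e\mathbb E\big[h_e(1_e-1/K)\Delta_eF\big].\tag{12}$$

**Step 2: a typical event.** By Bernstein's inequality, with probability $1-N^{-\omega(1)}$ we have
$$\Big|\sum_{y\in V_k}\theta_y^i-n\,\mathbb E\theta^i\Big|\le\sqrt n\log N\qquad\text{for all }k\text{ and }i=0,1,2.\tag{13}$$
Assume (13), and give each node $x$ the mass $\theta_x+\eta$. Since $d\lambda<1$, for small fixed $\eta,t>0$ there is a constant $a<1$ such that
$$\sum_{y:\,z_y=z_x}h_{xy}\big(e^{t(\theta_y+\eta)}-1\big)\le ta(\theta_x+\eta).$$
Explore a component of $H$ node by node. Then
$$\exp\{t(\text{mass discovered}-a\cdot\text{mass explored})\}$$
is a supermartingale, so component sizes have exponential tails.

Let $\mathcal T$ be the event that (13) holds and every component of $H$ has at most $\log^2N$ nodes. We have shown that $\mathbb P(\mathcal T)=1-N^{-\omega(1)}$.

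**Step 3: labels of different components.** Let $\mathcal C_u,\mathcal C_v$ be the components of $u,v$ in $H-e$. Let $\mathcal G_e$ be generated by $\theta$, $H-e$ and the labels outside $\mathcal C_u\cup\mathcal C_v$. Put
$$\pi_e=\mathbb E[1_e\mid\mathcal G_e],\qquad\psi_e=1-\frac1{K\pi_e}.$$
Then $1_e-1/K$ and $1_e\psi_e$ have the same conditional mean given $\mathcal G_e$.

If $\mathcal C_u=\mathcal C_v$, then $\psi_e=1-1/K$. Otherwise the labels $(k,l)$ of the two components have conditional law proportional to $\phi_u(k)\phi_v(l)\,\tau^{\mathbf 1\{k=l\}}$. Here
$$\phi_u(k)=\prod_{x\in\mathcal C_u}\ \prod_{y\in V_k\setminus(\mathcal C_u\cup\mathcal C_v)}(1-h_{xy}),\qquad\tau=\prod_{\substack{x\in\mathcal C_u,\ y\in\mathcal C_v\\ xy\ne e}}(1-h_{xy}),$$
and $\phi_v$ is defined likewise. In particular, $\psi_e$ depends on $H$ only through the node sets $\mathcal C_u$ and $\mathcal C_v$.

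Write $\phi_u(k)=\bar\phi_u(1+\xi_u(k))$ with $\sum_k\xi_u(k)=0$, and similarly for $v$. On $\mathcal T$ we have $\xi_u,\xi_v=O(n^{-1/2}\log^3N)$ and $1-\tau=O(n^{-1}\log^4N)$. The linear terms cancel in $\sum_k\phi_u(k)\phi_v(k)$, so
$$K\pi_e=1+O(n^{-1}\log^6N).$$
Thus $|\psi_e|\le\zeta:=n^{-1}\log^7N$ on $\mathcal T\cap\{\mathcal C_u\ne\mathcal C_v\}$. Define
$$\psi_e^0=\mathbf 1\{\mathcal C_u=\mathcal C_v\},\qquad\psi_e^1=\psi_e\,\mathbf 1\{\mathcal C_u\ne\mathcal C_v,\ |\psi_e|\le\zeta,\ |\mathcal C_u\cup\mathcal C_v|\le2\log^2N\}.$$
The event on which both indicators vanish belongs to $\mathcal G_e$ and has probability $N^{-\omega(1)}$. Discard it in (12), and condition on $\mathcal G_e$ elsewhere. Since $h_e\Delta_eF$ is $\mathcal G_e$-measurable, this gives
$$\lambda\,\partial_\lambda\mathbb Ef=\sum_e\mathbb E\Big[h_e1_e\big((1-1/K)\psi^0_e+\psi^1_e\big)\Delta_eF\Big]+o(1).\tag{14}$$

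**Step 4: integration by parts.** For a family $\psi$ in which $\psi_e$ does not depend on the edge indicator $H_e$, put
$$S(\psi)=\sum_e1_e\psi_e\,\frac{H_e-h_e}{1-h_e}.$$
This is the discrete Skorokhod integral [17]. Condition on $(z,\theta)$ and average over one or two edge indicators. We find $\mathbb ES(\psi)=0$ and
$$\mathbb E[FS(\psi)]=\sum_e\mathbb E[h_e1_e\psi_e\Delta_eF],$$
$$\mathbb ES(\psi)^2=\sum_e\mathbb E\frac{h_e1_e\psi_e^2}{1-h_e}+\sum_{e\ne e'}\mathbb E\big[h_e1_eh_{e'}1_{e'}\,(\Delta_{e'}\psi_e)(\Delta_e\psi_{e'})\big].$$

Consider $\psi^0$. If $\psi^0_e=1$, then $H+e$ has a cycle through $e$. Also $\Delta_{e'}\psi_e^0\in\{0,1\}$, and it equals 1 only if $H+e+e'$ has a cycle through both edges. The expected number of $k$-cycles of $H$ is at most $K(d\lambda+O(1/N))^k/(2k)$. Hence, by (3),
$$\mathbb ES(\psi^0)^2\le(1+o(1))\sum_{k\ge3}\big(k+k(k-1)\big)\frac{K(d\lambda)^k}{2k}=(1+o(1))\lambda^2I .$$

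Now consider $\psi^1$. The difference $\Delta_{e'}\psi^1_e$ is at most $2\zeta$ in absolute value. It vanishes unless the components of $u$ and $v$ in $H-e-e'$ have at most $2\log^2N$ nodes in total and $e'$ touches them. Therefore
$$\mathbb ES(\psi^1)^2\le C\zeta^2\log^2N\sum_k\mathbb E\Big(\frac{|V_k|^2}n+\frac{|V_k|^3}{n^2}\Big)=O\Big(\frac{K\log^{16}N}n\Big)=o(I).$$

The sum in (14) is the covariance of $F$ with $(1-1/K)S(\psi^0)+S(\psi^1)$. Cauchy–Schwarz gives (11). ∎

### Proof of Theorem 3(b)

Let $\lambda_0=\min\Lambda$, and choose $\eta\in(0,1)$ with $(1-\eta)^2d\lambda_0>1$. Hold out a fixed set $W$ of $\lfloor\eta N\rfloor$ nodes, and let $U$ be the rest. With probability $1-N^{-\omega(1)}$, every community has $(1-\eta+o(1))n$ nodes in $U$. We condition on labels in $U$ with this property.

For a constant $\eta'>0$ chosen below, call $S\subseteq U$ *dense* if it is connected, has at most $2n$ nodes, and spans at least $|S|+\eta'n$ edges.

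**Step 1: many disjoint dense sets exist.** The graph on $V_k\cap U$ contains the union of two conditionally independent graphs, with edge probabilities $(1-\eta)\theta_u\theta_vd\lambda_0/n$ and $\eta\theta_u\theta_vd\lambda_0/n$.

We use the following case of [18, Theorem 3.1]. A graph on $m$ nodes with i.i.d. bounded positive weights and edge probabilities $a\theta_u\theta_v/m$, where $a\,\mathbb E\theta^2>1$, has a component of at least $cm$ nodes with probability tending to one. This applies to the first graph.

Fix a spanning tree of that component. With probability tending to one, the second graph adds at least $c'n$ further edges inside the component. So for small $\eta'$, each community contains a dense set with probability $1-o(1)$, independently of the others.

Outside an event of probability at most $e^{-K}$, there are therefore $\lceil K/2\rceil$ disjoint dense sets. The estimator finds such a family $S_1,\dots,S_{\lceil K/2\rceil}$ by exhaustive search in the graph on $U$.

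**Step 2: every dense set is informative.** Condition also on $\theta$, and let $p(S)$ be the sum of $p_{uv}$ over unordered pairs in $S$. The row sums of $(p_{uv})_{u,v\in U}$ are bounded, and there are at most $4^t$ plane trees on $t$ nodes. So the expected number of $t$-node subtrees of the graph on $U$ is at most $NC^t$.

Given a spanning tree of $S$, the probability of at least $\eta'n$ further edges in $S$ is at most $(e\,p(S)/(\eta'n))^{\eta'n}$. Take a union bound over trees with $t\le2n$. For a small enough $c>0$, with probability $1-N^{-\omega(1)}$ every dense set has $p(S)\ge cn$.

Let $\mathcal P$ be the set of ordered pairs of distinct nodes lying in a common $S_i$. Put
$$a_0=\frac{d^2}{N^2}\sum_{(u,v)\in\mathcal P}\theta_u\theta_v,\qquad a_1=\frac{d^2}{N^2}\sum_{(u,v)\in\mathcal P}\theta_u\theta_vX_{uv}.$$
Then $a_0=O(1/K)$ and $a_1=O(1)$. Moreover $a_0+\lambda a_1=(2d/N)\sum_ip(S_i)\ge c$. Hence $a_1\asymp1$.

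**Step 3: a ratio that cancels the unknown overlap.** For $w,w'\in W$, let $Q_{ww'}=\sum_{(u,v)\in\mathcal P}A_{wu}A_{w'v}$. Define
$$Y_0=\frac1{(|W|)_2}\sum_{w\ne w'}Q_{ww'},\qquad Y_2=\frac1{|W|}\sum_wQ_{ww},\qquad Y_3=\frac N{(|W|)_2}\sum_{w\ne w'}A_{ww'}Q_{ww'}.$$
Condition on the graph, labels and weights in $U$, and suppose the events above hold. Averaging over $z_w$ sends $X_{uw}$ to $0$ and $X_{uw}X_{wv}$ to $X_{uv}$. So the conditional means of $Y_0,Y_2,Y_3$ are
$$(\mathbb E\theta)^2a_0,\qquad a_0+\lambda^2a_1,\qquad d(a_0+\lambda^3a_1).$$

Terms with disjoint indices in $W$ are conditionally independent. Also, $Q_{ww'}$ is at most the product of the numbers of edges from $w$ and from $w'$ to $U$. These numbers have bounded moments given all labels and weights. Hence $Y_0$ and $Y_2$ have conditional variance $O(1/N)$. So does $Y_3$, because for distinct $w,w',w''$,
$$\mathbb E[A_{ww'}Q_{ww'}^2]=O(N^{-1}),\qquad\mathbb E[A_{ww'}Q_{ww'}A_{ww''}Q_{ww''}]=O(N^{-2}).$$

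Define
$$\check\lambda=\frac{Y_3/\hat d-Y_0\hat V/\hat E^2}{Y_2-Y_0\hat V/\hat E^2},$$
clipped to $[0,1]$. This is a function of $(Y_0,Y_2,Y_3,N\hat E,N^2\hat V)$. At the means given above and in (iii), it equals $\lambda$, and its denominator equals $\lambda^2a_1\asymp1$. It is bounded, and Lipschitz in a neighborhood of fixed size around that point.

Hence $\mathbb E[(\check\lambda-\lambda)^2;\mathcal E]=O(1/N)$, where $\mathcal E$ is the event that the preceding steps succeed. Since $\mathbb P(\mathcal E^c)\le e^{-K}+O(1/N)$, both upper bounds follow.

Finally, even when $(z,\theta)$ is observed, the Fisher information is
$$\sum_e\mathbb E\,\frac{(\partial_\lambda p_e)^2}{p_e(1-p_e)}\le CN\,\mathbb E\frac{X_{12}^2}{1+\lambda X_{12}}=O(N).$$
The classical Cramér–Rao inequality and the argument for (5) give a minimax risk of at least $c/N$. ∎
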